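\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\renewcommand\Re{\operatorname{Re}}

\begin{document}

\title[Phase retrieval is phaseless reconstruction]{A short proof that phase retrieval is phaseless reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2015, Botelho-Andrade/Casazza/Nguyen/Tremain \cite{BCNT} showed that intensity measurements which determine the phases of the coordinates of every vector also determine the vector, in both cases up to a unimodular factor. That is, {\it phase retrieval} and {\it phaseless reconstruction} coincide. In this paper, we will prove their theorem in a few lines by expanding one square. The proof quotes no earlier result, and it treats vectors and projections, real and complex, all at once. Finally, we apply the same computation to {\it weak phaseless reconstruction}.
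\end{abstract}

\maketitle

\section{Introduction}

Many instruments record only the magnitudes of linear measurements of a signal, and one wants to know how much of the signal can be recovered from them. Let $\HH_m$ be $\RR^m$ or $\CC^m$. The phase of a scalar $a\neq 0$ is $a/|a|$ and, as in \cite[Observation 2.3]{BCNT}, the scalar $0$ is given no phase. So $x=(a_1,\ldots,a_m)$ and $y=(b_1,\ldots,b_m)$ have the {\bf same phases} when, for each $j$, either $a_j=b_j=0$, or both are non-zero and $a_j/|a_j|=b_j/|b_j|$. In other words, each $a_j$ is a positive multiple of $b_j$.

\begin{definition}\label{def}
Fix a family of vectors $\{\phi_i\}_{i=1}^n$ in $\HH_m$, or a family of orthogonal projections $\{P_i\}_{i=1}^n$ on $\HH_m$. Put $T_ix=\ip{x}{\phi_i}$, respectively $T_ix=P_ix$, and write $x\sim y$ if
\[ \|T_ix\|=\|T_iy\|,\mbox{ for all } i=1,2,\ldots,n.\]
\begin{enumerate}
\item The family does {\bf phase retrieval} if, whenever $x\sim y$, the vectors $x$ and $\theta y$ have the same phases for some scalar $|\theta|=1$.
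\item The family does {\bf phaseless reconstruction} if, whenever $x\sim y$, we have $x=\theta y$ for some scalar $|\theta|=1$.
\end{enumerate}
\end{definition}

Balan/Casazza/Edidin \cite{BCE} brought property (2) into frame theory in 2006, and classified the real frames which have it by the {\it complement property}. The two names soon came to be used interchangeably, and in 2012 Casazza asked whether this was justified. Botelho-Andrade, Casazza, Nguyen, and Tremain \cite{BCNT} proved that it is. In the real case, they pass through the complement property and a theorem of Cahill, Casazza, Peterson, and Woodland \cite{CCPW} which reduces projections to vectors. For complex vectors they give a separate argument, combining an injectivity criterion of Bandeira, Cahill, Mixon, and Nelson \cite{BCMN} with a trigonometric case analysis. To reach complex projections this way one also needs the complex form of the reduction to vectors, which was proved by Cahill, Casazza, Jasper, and Woodland \cite{CCJW} and recently reproved by Tran and Huynh \cite{TH}. We know of no other proof of the full equivalence.

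In this paper we will give a direct proof which needs none of these tools. The idea is to line up the phases of $x$ and $y$ {\it first}. After that, any chosen coordinate of $x-ty$ can be cancelled with a {\it real} $t>0$, even in the complex case. For real $t$ the measurements cannot tell $x-ty$ from $y-tx$, so that coordinate of $y-tx$ vanishes too, and this forces $x$ and $y$ to agree there.

Both ingredients have been used before. Choosing a scalar to cancel one coordinate is a device from the proofs of Theorems 2.5 and 3.8 of \cite{BCNT}. Observation \ref{swap} below is a form of the polarization identity used in \cite{BCMN} and \cite[Lemma 3.3]{BCNT}. Up to scaling, the pairs $x-ty$, $y-tx$ occur in the reduction to orthogonal vectors of Alharbi, Alshabhi, Freeman, and Ghoreishi \cite{AAFG} and of Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT}. They also occur in the classification of real weak phase retrieval by Casazza and Akrami \cite[Theorem 8]{CA}. What we add is that, once the phases are lined up, these two steps are the entire proof.

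Throughout, $a_j$ and $b_j$ denote the coordinates of $x$ and $y$ respectively.

\section{Phase Retrieval versus Phaseless Reconstruction}

We begin with one observation.

\begin{observation}\label{swap}
If $x\sim y$ and $t\in\RR$, then $x-ty\sim y-tx$.
\end{observation}

\begin{proof}
Since $\|T_ix\|=\|T_iy\|$, the right-hand side of
\[ \|T_i(x-ty)\|^2=\|T_ix\|^2-2t\Re\ip{T_ix}{T_iy}+t^2\|T_iy\|^2\]
is unchanged when $x$ and $y$ are interchanged.
\end{proof}

Now we can prove the theorem.

\begin{theorem}[Botelho-Andrade/Casazza/Nguyen/Tremain]\label{main}
In $\RR^m$ or $\CC^m$, a family of vectors or of projections does phase retrieval if and only if it does phaseless reconstruction.
\end{theorem}

\begin{proof}
Equal vectors have the same phases, so phaseless reconstruction implies phase retrieval.

Conversely, assume phase retrieval and let $x\sim y$. Multiplying $y$ by a unimodular scalar preserves $x\sim y$, so we may assume that $x$ and $y$ have the same phases. We will show that $x=y$. Fix $j$ and write $a_j=tb_j$ with $t>0$. Then the $j$th coordinate of $x-ty$ is zero. Since $x-ty\sim y-tx$, phase retrieval makes the $j$th coordinate of $y-tx$ zero as well. Hence
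\[ 0=(a_j-tb_j)-(b_j-ta_j)=(1+t)(a_j-b_j),\]
and so $a_j=b_j$.
\end{proof}

Only the linearity of the $T_i$ and of the coordinates was used. So the theorem holds, with the same proof, for any family of linear maps $T_i$ from a vector space of scalar-valued functions into inner product spaces. This includes infinite families of vectors or projections in $\ell_2$.

The complement property, which is a step towards the theorem in \cite[Theorem 2.5]{BCNT}, now becomes a consequence of it. The deduction is the argument of \cite{BCE}; see also \cite[Theorem 2.4]{BCNT}.

\begin{corollary}
Let $\{P_i\}_{i=1}^n$ do phase retrieval, and let $\{\psi_k\}_{k\in K}$ be made up of one orthonormal basis for the range of each $P_i$. Then $\{\psi_k\}_{k\in K}$ has the {\bf complement property}: however it is split into two parts, one of the parts spans $\HH_m$.
\end{corollary}

\begin{proof}
Let $x$ be orthogonal to the first part and $y$ to the second. We must show that $x=0$ or $y=0$. For every $k$ we have $|\ip{x+y}{\psi_k}|=|\ip{x-y}{\psi_k}|$, and summing squares over each basis gives $x+y\sim x-y$. By Theorem \ref{main}, $x+y=\theta(x-y)$ for some $\theta$. The vector
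\[ z=(\theta-1)x=(\theta+1)y\]
is orthogonal to both parts, so $z\sim 0$ and hence $z=0$. Since $\theta-1$ and $\theta+1$ are not both zero, $x=0$ or $y=0$.
\end{proof}

\section{Weak Phase Retrieval}

Our proof, like the one in \cite{BCNT}, uses that vectors with the same phases vanish in the same coordinates. We close by examining this point.

Nothing changes if one prefers to give $0$ the phase $1$. Indeed, suppose a family does phase retrieval in that sense, $x\sim y$, and $b_j=0$. Since also $-x\sim y$, both $a_j$ and $-a_j$ have phase $1$, and so $a_j=0$. By symmetry $x$ and $y$ vanish in the same coordinates, and the family does phase retrieval in the sense of Definition \ref{def}.

Another option is to ignore the zero coordinates. This leads to the following notions, from \cite{BCNT} and \cite{BCGJT} respectively.

\begin{definition}
A family does {\bf weak phase retrieval} (respectively, {\bf weak phaseless reconstruction}) if, whenever $x\sim y$, there is a scalar $|\theta|=1$ such that $a_j$ and $\theta b_j$ have the same phase (respectively, are equal) for all $j$ with $a_jb_j\neq0$.
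\end{definition}

Theorem \ref{main} is known to fail for weak phase retrieval. An example from \cite{BCGJT} is the pair $(1,1)$, $(1,-1)$ in $\RR^2$. Here $x\sim y$ gives $a_1a_2=b_1b_2$, which yields weak phase retrieval, and yet $(1,0)\sim(0,1)$.

On the other hand, Botelho-Andrade, Casazza, Ghoreishi, Jose, and Tremain \cite[Theorem 4.6]{BCGJT} showed that real frames doing weak phaseless reconstruction do phaseless reconstruction. Observation \ref{swap} shortens this proof too, and extends it to the complex case and to projections.

\begin{theorem}
In $\RR^m$ or $\CC^m$, a family of vectors or of projections which does weak phaseless reconstruction does phaseless reconstruction.
\end{theorem}

\begin{proof}
Let $x\sim y$. It is enough to show that $x$ and $y$ vanish in the same coordinates. If they do not, we may assume by symmetry that $a_j=0\neq b_j$ for some $j$. By Observation \ref{swap}, $x-2y\sim y-2x$. The $j$th coordinates of these two vectors are $-2b_j$ and $b_j$. These are non-zero and have different moduli, contradicting weak phaseless reconstruction.
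\end{proof}

\end{document}
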